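# SKIP-FL: Near-Optimal Federated Tuning on a Fixed Satellite Orbit via Skip-List Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite that coordinates federated learning meets its $C$ device clusters one at a time, in a fixed order, and the clusters usually hold very different data. Existing theory then requires about $\sqrt\kappa$ orbital cycles in the worst case, where $\kappa=L/\mu$ is the condition number. We show that the cost can instead be bounded by how much the clusters' gradient changes *cancel* along the orbit. We measure this by a factor $\beta$ with an additive slack $\delta$, and propose SKIP-FL, a deterministic method that needs $\tilde O(\sqrt{\beta(1+\delta/\mu)})$ cycles. Both $\kappa$ and $C$ enter only through logarithms. The bound recovers the optimal rates for arbitrary and for similar data. It is polylogarithmic for mixtures of convex experts, even when the split of the model into experts is unknown. We prove that it is optimal among span algorithms, up to logarithms. We also prove that training only between contacts, or synchronously, costs an extra factor $\tilde\Theta(\sqrt C)$ on ill-conditioned problems.

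## I. Introduction

Tuning a large model on data that stay at the network edge calls for wide coverage and light local workloads. Federated learning (FL) [2] through a low-orbit satellite offers the first, and mixture-of-experts (MoE) models [3] offer the second. Xu, Zhang, Liu and Cui combine the two in EMS-FL [1]. There, each device cluster receives the experts most relevant to its data and trains them while the satellite is out of view. Their work suggests that specialized data make local training effective. It leaves open how many orbital cycles are necessary, and which property of the data determines that number. Two obstacles stand in the way.

The first obstacle is heterogeneity. For arbitrary convex losses, $\Omega(\sqrt\kappa)$ communication rounds are needed even with unlimited local computation [4]. The established remedy is second-order similarity [5]–[7]. If every local Hessian is within $\delta_0$ of the global one, the optimal number of rounds is of order $\sqrt{1+\delta_0/\mu}\,\log(1/\varepsilon)$ [4], [6]. However, two clusters that use different experts can already have $\delta_0=L/2$, so this theory predicts no benefit from specialization. Logarithmic dependence on $\kappa$ is classical for the sum of two commuting matrices [8], but that argument relies on a common eigenbasis.

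The second obstacle is the orbit. Sampling clients at random reduces communication [9], [10], but a satellite cannot choose whom it meets next. Deterministic methods need $\Omega(C\sqrt\kappa)$ component accesses in the worst case [11]. Sequential FL [12] and computation between contacts [1], [13] have been analyzed for particular algorithms, with bounds that are polynomial in the smoothness constant.

Our starting point is a property that similar data and specialized data share. When the model moves, the changes in the local gradients do not cancel each other. They are nearly parallel in the first case and nearly orthogonal in the second. We quantify cancellation by a ratio resembling gradient diversity [14], but taken over gradient *differences* summed along *arcs of the orbit*. The main contributions are as follows.

- **Training at a rate set by cancellation:** SKIP-FL solves strongly convex problems in $\tilde O(\sqrt{\beta(1+\delta/\mu)})$ cycles. On weakly convex problems it finds an $\varepsilon$-stationary point in $\tilde O(\sqrt\beta\,(1+\delta\Delta/\varepsilon^2))$ cycles, where $\Delta$ is the initial optimality gap. The losses need not be quadratic or share a minimizer.
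- **Specialization without a known split:** For mixtures of convex experts on well-separated subspaces, $\beta=O(1)$ for every visiting order. To our knowledge, the best earlier guarantee for this class with an unknown split is of order $\sqrt\kappa$.
- **Optimality and the value of training during contact:** The strongly convex rate is optimal for span algorithms, up to logarithms. If uploads must be computed before the contact begins, the optimal number of cycles is larger by a factor $\tilde\Theta(\sqrt C)$ once $\kappa$ is large.

Several tools are borrowed. The inner iteration is a graph Douglas–Rachford, or sequential ADMM, scheme [15], [16]. The graph is a skip list [17], analyzed through Fenwick's partial sums [18]. Geometrically increasing regularization follows [19], and the outer acceleration follows [20], [6]. The lower bound combines the chain of [22], [4] with Špalek's certificate [21] for the approximate degree of OR [23]. The new elements are the cancellation condition, the observation that this graph turns it into a rate with only logarithmic dependence on $C$, and the resulting tight bounds.

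Section II gives the system model, Section III the method and Section IV the results. Section V concludes, and the proofs are in the Appendix.

## II. System Model

### A. Learning Model

There are $C\ge2$ clusters, numbered in the order in which the satellite visits them. Cluster $c$ holds a differentiable loss $F_c:\mathbb R^d\to\mathbb R$ and can evaluate its gradient. Training starts at the origin and minimizes

$$F(x)=\frac1C\sum_{c=1}^C F_c(x).\tag{1}$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. When $F$ is $\mu$-strongly convex with minimizer $x^\star$, an *$\varepsilon$-solution* is a point $x$ with $\|x-x^\star\|^2\le\varepsilon\|x^\star\|^2$, where $0<\varepsilon\le1/2$.

Our theorems concern general losses. The motivating example is the *expert model*

$$F_c(x)=\sum_{m=1}^M p_{m,c}\,\ell_m(A_mx)+R_c(x).\tag{2}$$

Here $\ell_m$ is the convex differentiable loss of expert $m$, and $p_{m,c}\ge0$ is its relevance to cluster $c$. The matrix $A$ obtained by stacking the $A_m$ has full row rank, and $\operatorname{cond}(A)$ is the ratio of its extreme singular values. The remainder $R_c$ is $\delta_0$-smooth and may be nonconvex. It absorbs coupling between experts and arbitrary linear terms.

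This is a convex form of the premise in [1] that clusters hold different amounts of the same kinds of data. For linear experts behind a frozen Top-1 gate, the $A_m$ select disjoint blocks of coordinates and $\operatorname{cond}(A)=1$. We do not assume that any party knows the decomposition (2).

### B. Satellite-Ground Communication Model

In each *orbital cycle* the satellite contacts clusters $1,\dots,C$ in turn. We distinguish two modes.

- *Relay mode:* a cluster downloads, computes and uploads within one contact.
- *Deferred mode:* an upload may depend only on what the cluster downloaded in earlier cycles. Computation between contacts is unlimited. The expert updates of EMS-FL have this timing.

One round of synchronous FL can be emulated by two deferred cycles. Our algorithms send one vector in each direction per contact, while the lower bounds allow any number.

## III. SKIP-FL for Satellite-Assisted Tuning

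We first describe a proximal solver that runs on any connected graph. A star gives a synchronous baseline, and a skip list gives SKIP-FL. Two outer loops complete both methods. The parameters $\beta\ge1$ and $\delta\ge0$ are defined in Section IV.

### A. Proximal Solver and Synchronous Baseline

Given an *anchor* $z$, a center $p$ and a weight $\sigma>0$ with $\sigma\ge9\delta$, the solver approximates the point $y$ defined by

$$\nabla F(y)-\nabla F(z)=\sigma(p-y).\tag{3}$$

This point minimizes $f_0+f_1+\dots+f_C$, where

$$
\begin{aligned}
f_0(x)&=\frac\sigma2\|x-p\|^2-\frac\delta2\|x-z\|^2,\\
f_c(x)&=\frac1C\Big(F_c(x)-\langle\nabla F_c(z),x\rangle+\frac\delta2\|x-z\|^2\Big).
\end{aligned}\tag{4}
$$

Take a connected graph on the nodes $0,\dots,n$, with $n\ge C$, and write each edge as $e=(i,j)$ with $i<j$. Set $f_i=0$ for $i>C$. The satellite handles node $0$ and the nodes $i>C$ itself, and it stores one vector $s_e$ per edge.

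**Algorithm 1: $\mathrm{Solve}(z,p,\sigma)$**, with penalty $\rho$, tolerance $\zeta$ and $N$ passes.

1. Set $s_e=p$ for every edge.
2. In each pass, for $i=0,1,\dots,n$ in turn, compute
$$x_i\approx\arg\min_x\ f_i(x)+\frac\rho2\sum_{e\ni i}\|x-a_{e,i}\|^2.\tag{5}$$
An edge $e=(i,j)$ supplies $a_{e,i}=s_e$ and $a_{e,j}=2x_i-s_e$. The satellite solves (5) exactly. A cluster stops when the gradient of its objective has norm at most $\zeta/C$.
3. After each pass, set $s_e\leftarrow s_e+x_j-x_i$ for every edge $e=(i,j)$.
4. Return the average of the $N$ values of $x_0$.

To solve (5), a cluster needs only the mean of its vectors $a_{e,i}$, so one download suffices.

The *baseline* uses the star with edges $(0,c)$. The clusters then work in parallel, and a pass takes two deferred cycles. Its penalty $\rho$ and cost factor $\Xi$ are

$$\rho=\sigma\sqrt{\beta/C},\qquad \Xi=\sqrt{\beta C}.\tag{6}$$

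### B. Skip-List Splitting

Let $H=1+\lceil\log_2C\rceil$ and $n=2^{H-1}$. SKIP-FL uses the union of the $H$ paths

$$0\to2^l\to2\cdot2^l\to\dots\to n,\qquad l=0,\dots,H-1.$$

The nodes are processed in visiting order, so a pass takes one relay cycle. We set

$$\rho=\sigma\sqrt{\beta/H},\qquad \Xi=\sqrt{\beta H^3}.\tag{7}$$

The analysis will bound the solver's error by the energy of a flow that balances the local gradients. On a single path, such a flow carries $C$ overlapping partial sums. On the skip list, each level need only carry sums over *disjoint* arcs, and there are only $H$ levels.

### C. Outer Loops

Fix $\lambda>0$ with $\lambda\ge9\delta$, and define

$$\Phi_v(x)=F(x)+\frac\lambda2\|x-v\|^2,\qquad K=1+\lceil\log_2(1+L/\lambda)\rceil .$$

The next routine halves $\|\nabla\Phi_v\|$ by sweeping through the curvature scales between $\lambda$ and $L$.

**Algorithm 2: $\mathrm{Halve}_v(z)$.**

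1. Distribute $z$ and collect $r=\nabla\Phi_v(z)$. If $r=0$, return $z$.
2. Set $\hat x=z$, $N=\lceil6480K\Xi\rceil$ and $\zeta=\|r\|/(17\sqrt{K\Xi})$.
3. For $k=0,\dots,K-1$, set $\sigma=2^k\lambda$ and $p=(\lambda z+(\sigma-\lambda)\hat x-r)/\sigma$, and update $\hat x\leftarrow\mathrm{Solve}(z,p,\sigma)$.
4. Return $\hat x$.

**Algorithm 3: Federated training.** Start from $z_0=u_0=0$.

- *Strongly convex case.* Set $\lambda=\mu+9\delta$, $\tau=\sqrt{\mu/\lambda}$ and $J=\lceil\log_4(32/\tau)\rceil$. At step $t$, let $v_t=(z_t+\tau u_t)/(1+\tau)$. Obtain $z_{t+1}$ by applying $\mathrm{Halve}_{v_t}$ to $z_t$ a total of $J$ times. Then set
$$u_{t+1}=\frac{u_t+\tau z_{t+1}-(\tau/\mu)\nabla F(z_{t+1})}{1+\tau}.$$
- *Nonconvex case*, with $F(0)-\inf F\le\Delta$. Set $\lambda=9\delta+\varepsilon^2/\Delta$ and $v_t=z_t$. Obtain $z_{t+1}$ by applying $\mathrm{Halve}_{v_t}$ to $z_t$ twice, or $K$ times when $t=0$. Return the iterate with the smallest gradient.

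## IV. Convergence Analysis

An *arc* is a set of consecutive clusters in $\{1,\dots,C\}$. For an arc $I$, define the gradient increments

$$g_I(x,y)=\frac1C\sum_{c\in I}\big(\nabla F_c(x)-\nabla F_c(y)\big),\qquad g(x,y)=\nabla F(x)-\nabla F(y).$$

**Assumption 1 (Smoothness).** Each $F_c$ is $L$-smooth, and $F_c+\frac\delta2\|\cdot\|^2$ is convex.

**Assumption 2 (Bounded Cancellation).** For all $x,y$ and every family $\mathcal A$ of disjoint arcs,

$$\Big(\sum_{I\in\mathcal A}\|g_I(x,y)\|^2\Big)^{1/2}\le\sqrt\beta\,\big(\|g(x,y)\|+\delta\|x-y\|\big).\tag{8}$$

Every $L$-smooth problem satisfies both assumptions with $(\beta,\delta)=(1,L)$, so we may take $\delta\le L$. The next proposition gives better values.

**Proposition 1 (Examples).** *Let each $F_c$ be $L$-smooth. For every visiting order, Assumptions 1 and 2 hold with the following parameters.*

*(a) $(\beta,\delta)=(\kappa,0)$, if the $F_c$ are convex and $F$ is $\mu$-strongly convex.*

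*(b) $(\beta,\delta)=(1,2\delta_0)$, if $F_c=G_c+R_c$, where each $R_c$ is $\delta_0$-smooth, each $G_c$ is convex, and*
$$\langle\nabla G_c(x)-\nabla G_c(y),\ \nabla G_{c'}(x)-\nabla G_{c'}(y)\rangle\ge0\quad\text{for all }c,c',x,y.$$

*(c) $(\beta,\delta)=(\operatorname{cond}(A)^2,2\delta_0)$, for the expert model (2).*

*Proof:* See Appendix A. ∎

Case (b) includes second-order similarity for convex $F$, by taking $G_c=F$. It also includes convex losses that are separable in a common unknown orthonormal basis. In case (c), the parameters do not depend on the number of experts, their relevances or their conditioning.

**Theorem 1 (Convergence of SKIP-FL).** *Under Assumptions 1 and 2, SKIP-FL has the following guarantees in relay mode.*

*(i) If $F$ is $\mu$-strongly convex, it finds an $\varepsilon$-solution within*
$$O\Big(\sqrt{\beta(1+\delta/\mu)}\;H^{3/2}K^2\,\log(2+\delta/\mu)\,\log(\kappa/\varepsilon)\Big)$$
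*orbital cycles, where $H=O(\log C)$ and $K=O(\log 2\kappa)$.*

*(ii) If $F(0)-\inf F\le\Delta$, it finds a point with $\|\nabla F(x)\|\le\varepsilon$ within*
$$O\big(\sqrt\beta\,H^{3/2}K^2\,(K+\delta\Delta/\varepsilon^2)\big)$$
*orbital cycles, where $K=O(\log(2+L\Delta/\varepsilon^2))$.*

*Proof:* See Appendix B. ∎

The table compares part (i) with earlier bounds, omitting logarithms.

| Losses | Earlier bound | SKIP-FL |
|---|---|---|
| Arbitrary convex | $\sqrt\kappa$ [4], [22] | $\sqrt\kappa$ |
| $\delta_0$-similar | $\sqrt{1+\delta_0/\mu}$ [6] | $\sqrt{1+\delta_0/\mu}$ |
| Non-conflicting, case (b) | $\sqrt\kappa$ | $\sqrt{1+\delta_0/\mu}$ |
| Expert model, split unknown | $\sqrt\kappa$ | $\operatorname{cond}(A)\sqrt{1+\delta_0/\mu}$ |

**Theorem 2 (Convergence of the Baseline).** *In deferred mode, the baseline satisfies both bounds of Theorem 1 with $\sqrt C$ in place of $H^{3/2}$.*

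*Proof:* See Appendix B. ∎

To show that this gap is inherent, we use a coordinate-free version of the algorithm class in [4]. In a *span algorithm*, the satellite transmits and outputs linear combinations of the vectors it has received. Cluster $c$ may upload any vectors from the smallest subspace that contains its downloads and is mapped into itself by $\nabla F_c$. Scalars may be exchanged freely. This class allows unlimited local gradient steps, exact proximal steps, momentum and control variates. It contains both of our methods.

**Theorem 3 (Lower Bounds).** *Let $\chi=\beta(1+\delta/\mu)$ and suppose $\kappa\ge221\chi$. Let $\varepsilon$ be below a suitable absolute constant. For each mode there are $\mu$-strongly convex quadratic losses, satisfying Assumptions 1 and 2, on which every span algorithm needs the following to find an $\varepsilon$-solution:*

*(i) $\Omega(\sqrt\chi)$ cycles in relay mode;*

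*(ii) $\Omega\big(\sqrt{\min\{\kappa,C\chi\}}\big)$ cycles in deferred mode, and as many rounds of synchronous FL.*

*If $\chi\ge8$, both bounds hold with an additional factor $\log(1/\varepsilon)$.*

*Proof:* See Appendix C. ∎

Accelerated gradient descent attains the term $\sqrt\kappa$. In the range of Theorem 3, the optimal numbers of cycles for span algorithms are therefore

$$\tilde\Theta(\sqrt\chi)\ \text{ in relay mode},\qquad \tilde\Theta\big(\sqrt{\min\{\kappa,C\chi\}}\big)\ \text{ in deferred mode}.$$

For example, take the expert model with $\operatorname{cond}(A)=1$, $\delta_0=0$ and $\kappa\ge221C$. A polylogarithmic number of relay cycles suffices. An always-connected synchronous server running a span algorithm needs $\Omega(\sqrt C)$ rounds, each with as many contacts as a cycle.

**Remark 1 (Local Computation).** In Theorem 1(i), each contact needs only $\tilde O\big(1+\sqrt{L/(C\lambda\sqrt\beta)}\big)$ gradient evaluations (Appendix B). When $\chi=O(1)$, the total is $\tilde O(C+\sqrt{C\kappa})$. Thus a fixed order attains the rate that, for general losses, requires randomization [11].

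**Remark 2 (Scope).** The analysis in [1] treats nonconvex losses with noisy gradients under an unbiasedness assumption. Ours needs no such assumption, but it uses exact gradients and charges all local nonconvexity to $\delta$. Theorem 3 does not cover algorithms that are told the coordinates of the experts, as EMS-FL is. We do not claim that the nonconvex rate is optimal. SKIP-FL stores $O(C)$ vectors on the satellite and uses known problem parameters. Its constants have not been optimized, and we report no experiments.

## V. Conclusion

We determined, up to logarithms and within the class of span algorithms, how many orbital cycles strongly convex federated tuning requires under bounded cancellation. One method covers arbitrary, similar and specialized data, without knowing how the model splits into experts. A modest amount of computation during each contact saves a factor $\sqrt C$ that unlimited computation between contacts cannot recover. Strongly nonconvex experts, and satellite memory that does not grow with $C$, remain open.

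## Appendix

### A. Proof of Proposition 1

Fix $x,y$ and put $d_c=\nabla F_c(x)-\nabla F_c(y)$. In case (a), Cauchy–Schwarz, cocoercivity and strong convexity give

$$\sum_I\|g_I\|^2\le\frac1C\sum_c\|d_c\|^2\le L\langle g,x-y\rangle\le\kappa\|g\|^2.$$

In cases (b) and (c), let $g_I^G$ and $g^G$ be the increments of the convex parts $G_c=F_c-R_c$. In case (b), all cross terms are nonnegative, so $\sum_I\|g_I^G\|^2\le\|g^G\|^2$.

In case (c), put $w_m=\nabla\ell_m(A_mx)-\nabla\ell_m(A_my)$, $p_{m,I}=\frac1C\sum_{c\in I}p_{m,c}$ and $p_m=\frac1C\sum_cp_{m,c}$. Then $g_I^G=A^{\mathsf T}(p_{m,I}w_m)_m$ and $\sum_Ip_{m,I}^2\le p_m^2$. Hence

$$\sum_I\|g_I^G\|^2\le\|A\|^2\sum_mp_m^2\|w_m\|^2\le\operatorname{cond}(A)^2\|g^G\|^2 .$$

In both cases, the remainders add at most $\delta_0\|x-y\|$ to the left side of (8), and $\|g^G\|\le\|g\|+\delta_0\|x-y\|$. This proves (8) with $\delta=2\delta_0$. Assumption 1 holds because $R_c+\frac{\delta_0}2\|\cdot\|^2$ is convex. ∎

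### B. Proof of Theorems 1 and 2

The two methods differ only in the graph and in the values (6) and (7).

**Lemma 1.** *Let $y$ solve (3), and let $\Gamma=\sigma\|p-y\|+\delta\|y-z\|$. The output $\bar x$ of Algorithm 1 satisfies*

$$\sigma^2\|\bar x-y\|^2\le\frac{10\,\Xi\,\Gamma^2}{N}+4\,\Xi\,\zeta^2 .\tag{9}$$

*Proof.* Put $h_i=\nabla f_i(y)$ and $h_I=\sum_{i\in I}h_i$. Then $\sum_ih_i=0$ and $\|h_0\|\le\Gamma$. For an arc $I$,
$$h_I=g_I(y,z)+\tfrac{|I|}C\,\delta(y-z).$$
By (3) and (8), every family of disjoint arcs therefore satisfies

$$\sum_I\|h_I\|^2\le4\beta\Gamma^2.\tag{10}$$

The same holds for disjoint intervals of $\{1,\dots,n\}$, because $h_i=0$ for $i>C$.

Call a family of edge vectors $\pi_e$ a *balancing flow* if outflow minus inflow equals $h_i$ at every node $i$. Given such a flow, set $s_e^\star=y+\pi_e/\rho$. When $s=s^\star$, the choice $x_i=y$ for all $i$ satisfies the optimality conditions of (5) exactly.

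*Step 1: A nearby fixed point.* We construct a balancing flow for which

$$\rho\sum_e\|s_e^\star-p\|^2\le10\,\Xi\,\Gamma^2/\sigma.\tag{11}$$

On the star, take $\pi_{(0,c)}=-h_c$. Applying (10) to single clusters gives
$$\sum_e\|s^\star_e-p\|^2\le\frac{2C\Gamma^2}{\sigma^2}+\frac{8\beta\Gamma^2}{\rho^2}=\frac{10C\Gamma^2}{\sigma^2},$$
which is (11).

On the skip list, for $1\le i<n$, let $b(i)$ be the largest power of two dividing $i$, and let $I(i)=\{i-b(i)+1,\dots,i\}$. Send $h_{I(i)}$ along the edge $(i,i+b(i))$, and send $h_0$ along the top edge $(0,n)$.

A node $1\le i<n$ receives flow from the nodes $i-2^l$ with $2^l<b(i)$. Their intervals partition $I(i)\setminus\{i\}$, so its net outflow is $h_i$. Node $0$ is balanced by construction, and node $n$ is balanced because $\sum_ih_i=0$.

Now add $-\rho(y-p)$ to every edge of the $H-1$ lower paths, and add $(H-1)\rho(y-p)$ to the top edge. Each level is a path from $0$ to $n$, so this changes no net outflow. For the resulting flow,

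$$
s^\star_e-p=\begin{cases}
h_{I(i)}/\rho,& e=(i,i+b(i)),\ 1\le i<n,\\
H(y-p)+h_0/\rho,& e=(0,n),\\
0,&\text{otherwise.}
\end{cases}
$$

Intervals $I(i)$ of equal length are disjoint, and there are $H-1$ possible lengths. By (10),

$$\sum_e\|s_e^\star-p\|^2\le\frac{4(H-1)\beta\Gamma^2}{\rho^2}+\frac{2H^2\Gamma^2}{\sigma^2}+\frac{2\Gamma^2}{\rho^2}\le\frac{6H^2\Gamma^2}{\sigma^2}.$$

This implies (11).

*Step 2: One pass.* Write $\tilde x_i=x_i-y$ and $\tilde s=s-s^\star$, and let $s^+$ be the updated state. Put $S^2=\sum_{(i,j)}\|x_i-x_j\|^2$, summed over the edges. Let $\eta_i$ be the gradient of the objective (5) at $x_i$, so that $\sum_i\|\eta_i\|\le\zeta$.

At each node, subtract the optimality condition at the fixed point, take the inner product with $\tilde x_i$, and sum over $i$. An edge $e=(i,j)$ contributes $\rho$ times

$$
\begin{aligned}
\langle\tilde s_e-\tilde x_i,\tilde x_i\rangle+\langle2\tilde x_i-\tilde s_e-\tilde x_j,\tilde x_j\rangle
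&=\langle\tilde s_e,x_i-x_j\rangle-\|x_i-x_j\|^2\\
&=\tfrac12\big(\|\tilde s_e\|^2-\|\tilde s_e^+\|^2-\|x_i-x_j\|^2\big).
\end{aligned}
$$

Therefore

$$\sum_i\langle\nabla f_i(x_i)-\nabla f_i(y),\tilde x_i\rangle=\frac\rho2\big(\|\tilde s\|^2-\|\tilde s^+\|^2-S^2\big)+\sum_i\langle\eta_i,\tilde x_i\rangle .$$

All $f_i$ are convex and $f_0$ is $(\sigma-\delta)$-strongly convex. So the left side is at least $\frac34\sigma\|\tilde x_0\|^2$.

Every node is within $\ell$ edges of node $0$, where $\ell=1$ on the star and $\ell=H$ on the skip list. In both cases $\ell/\rho\le\Xi/\sigma$. Hence

$$\sum_i\langle\eta_i,\tilde x_i\rangle\le\zeta\big(\|\tilde x_0\|+\sqrt\ell\,S\big)\le\frac\sigma4\|\tilde x_0\|^2+\frac\rho4S^2+\frac{2\Xi\zeta^2}\sigma .$$

Combining these estimates gives

$$\frac\sigma2\|\tilde x_0\|^2+\frac\rho4S^2\le\frac\rho2\big(\|\tilde s\|^2-\|\tilde s^+\|^2\big)+\frac{2\Xi\zeta^2}\sigma.\tag{12}$$

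Summing over the $N$ passes, and using (11) and Jensen's inequality, proves (9). ∎

**Lemma 2.** *Algorithm 2 uses $O(K^2\Xi)$ cycles and returns $\hat x$ with $\|\nabla\Phi_v(\hat x)\|\le\frac12\|\nabla\Phi_v(z)\|$.*

*Proof.* The cycle count is immediate. Write $\Phi=\Phi_v$, $\sigma_k=2^k\lambda$ and $\nu_k=\sigma_k-\lambda$. Let $y_k$ be the exact solution of (3) at stage $k$, and let $\hat x_k$ be the computed one, with $\hat x_{-1}=z$. Put $e_k=\hat x_k-y_k$ and $q_k=\nabla\Phi(y_k)$.

The choice of $p$ gives $q_k=\nu_k(\hat x_{k-1}-y_k)$. In particular, $q_0=0$. For $k\ge1$ we have $y_k-y_{k-1}=e_{k-1}-q_k/\nu_k$, so monotonicity of $\nabla\Phi$ yields

$$\langle q_k-q_{k-1},q_k\rangle\le\nu_k\langle q_k-q_{k-1},e_{k-1}\rangle\le\tfrac12\|q_k-q_{k-1}\|^2+\tfrac12\nu_k^2\|e_{k-1}\|^2 .$$

Expanding the left side gives

$$\|q_k\|^2\le\|q_{k-1}\|^2+4\sigma_{k-1}^2\|e_{k-1}\|^2.\tag{13}$$

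We show by induction that $\sigma_k^2\|e_k\|^2\le\|r\|^2/(36K)$. Suppose this holds at all stages before $k$. Then (13) gives $\|q_k\|\le\|r\|/3$. Since $\Phi$ is $\frac89\lambda$-strongly convex,
$$\lambda\|y_k-z\|\le\tfrac98\|q_k-r\|\le\tfrac32\|r\|.$$
By (3), $\sigma_k(p-y_k)=q_k-r-\lambda(y_k-z)$. Hence $\Gamma\le(\frac43+\frac32+\frac16)\|r\|=3\|r\|$. With the chosen $N$ and $\zeta$, each term of (9) is at most $\|r\|^2/(72K)$, which completes the induction.

Finally, $\Phi$ is $(L+\lambda)$-smooth and $\sigma_{K-1}\ge L+\lambda$. Therefore

$$\|\nabla\Phi(\hat x_{K-1})\|\le\|q_{K-1}\|+\sigma_{K-1}\|e_{K-1}\|\le\tfrac13\|r\|+\tfrac16\|r\|.\qquad∎$$

We now analyze Algorithm 3. Put $g_t=\nabla F(z_t)$ and $w_t=\nabla\Phi_{v_t}(z_{t+1})$. Then $\lambda(z_{t+1}-v_t)=w_t-g_{t+1}$, and so

$$\lambda\langle g_{t+1},z_{t+1}-v_t\rangle\le-\tfrac34\|g_{t+1}\|^2+\|w_t\|^2.\tag{14}$$

*Strongly convex case.* Define
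$$E_t=F(z_t)-F(x^\star)+\frac\mu2\|u_t-x^\star\|^2,\qquad V_t=E_t+\frac{\|g_t\|^2}{4\lambda}.$$
The point $u_{t+1}$ minimizes $\tau\langle g_{t+1},u\rangle+\frac{\tau\mu}2\|u-z_{t+1}\|^2+\frac\mu2\|u-u_t\|^2$. Comparing it with $x^\star$ gives

$$
\begin{aligned}
&\tau\langle g_{t+1},u_{t+1}-x^\star\rangle+\tfrac\mu2\|u_{t+1}-u_t\|^2+\tfrac{(1+\tau)\mu}2\|u_{t+1}-x^\star\|^2\\
&\qquad\le\tfrac{\tau\mu}2\|z_{t+1}-x^\star\|^2+\tfrac\mu2\|u_t-x^\star\|^2 .
\end{aligned}
$$

Add to this the two inequalities

$$
\begin{aligned}
F(z_{t+1})-F(z_t)&\le\langle g_{t+1},z_{t+1}-z_t\rangle,\\
\tau\big(F(z_{t+1})-F(x^\star)\big)&\le\tau\langle g_{t+1},z_{t+1}-x^\star\rangle-\tfrac{\tau\mu}2\|z_{t+1}-x^\star\|^2 .
\end{aligned}
$$

The result is

$$(1+\tau)E_{t+1}-E_t\le(1+\tau)\langle g_{t+1},z_{t+1}-v_t\rangle+\tau\langle g_{t+1},u_t-u_{t+1}\rangle-\tfrac\mu2\|u_{t+1}-u_t\|^2 .$$

The last two terms sum to at most $\|g_{t+1}\|^2/(2\lambda)$. With (14) and $\tau\le1$, this gives
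$$(1+\tau)V_{t+1}\le E_t+2\|w_t\|^2/\lambda .$$

By Lemma 2, $\|w_t\|\le2^{-J}(\|g_t\|+\lambda\tau\|u_t-z_t\|)$. Also $\mu\|u_t-z_t\|^2\le4E_t$. Hence
$$2\|w_t\|^2/\lambda\le16\cdot4^{-J}V_t\le\tau V_t/2,$$
and so $V_{t+1}\le(1-\tau/4)V_t$. It follows that

$$\|z_t-x^\star\|^2\le2V_t/\mu\le3\kappa^2(1-\tau/4)^t\|x^\star\|^2 .$$

Thus $O(\tau^{-1}\log(\kappa/\varepsilon))$ steps suffice, and each takes $O(JK^2\Xi)$ cycles.

*Nonconvex case.* Here $v_t=z_t$. Weak convexity, (14) and $\delta\le\lambda/9$ give

$$F(z_{t+1})-F(z_t)\le\langle g_{t+1},z_{t+1}-z_t\rangle+\frac\delta2\|z_{t+1}-z_t\|^2\le\frac{-\frac12\|g_{t+1}\|^2+2\|w_t\|^2}\lambda .$$

For $t\ge1$, Lemma 2 gives $\|w_t\|\le\|g_t\|/4$. For $t=0$, the bound $\|g_0\|^2\le2L\Delta$ gives $\|w_0\|^2\le4^{-K}\cdot2L\Delta\le\lambda\Delta/8$. Summing over $T$ steps,
$$\tfrac38\sum_{t=1}^T\|g_t\|^2\le\tfrac54\lambda\Delta.$$
So $T=\lceil4\lambda\Delta/\varepsilon^2\rceil=O(1+\delta\Delta/\varepsilon^2)$ steps suffice, and they use $O(K+T)$ calls of Algorithm 2.

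Substituting (7) proves Theorem 1, and substituting (6) proves Theorem 2. ∎

*Proof of Remark 1.* A cluster's problem (5) has condition number at most $1+2L/(C\rho)$, where $\rho\ge\lambda\sqrt{\beta/H}$. Sum (12) over the passes, using (11), $\Gamma\le3\|r\|$ and $N\zeta^2=O(\|r\|^2)$. This shows that $\sigma\|\tilde x_0\|^2$, $\rho S^2$ and $\rho\|\tilde s\|^2$ are $O(\Xi\|r\|^2/\sigma)$ in every pass.

Both $y$ and $p$ lie within $O(\|r\|/\lambda)$ of $z$. So the gradient of (5) at $z$ exceeds the tolerance $\zeta/C$ by a factor at most polynomial in $C$, $\beta$ and $\kappa$. Nesterov's method [22], started at $z$, therefore meets the tolerance in the stated number of steps. Multiplying by the number of contacts gives $\tilde O(C\sqrt\chi+\beta^{1/4}\sqrt{C\kappa})$ evaluations in total. ∎

### C. Proof of Theorem 3

We use the following result of Špalek [21, Theorem 6 and the proof of Theorem 7]. For $n\le3$, normalized parity has the stated properties.

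**Fact.** *For every $n\ge1$ there is $\omega:\{0,1\}^n\to\mathbb R$ with $\sum_\xi|\omega(\xi)|=1$ and $\omega(0)\ge1/27$, such that $\sum_\xi\omega(\xi)p(\xi)=0$ for every polynomial $p$ of degree less than $D=\lceil\sqrt n\,\rceil$.*

Take $n=1$ for relay mode, and $n=\min\{C-1,\lfloor\kappa/(221\chi)\rfloor\}$ otherwise.

*Step 1: The losses.* Define the unit vectors $\phi=\sqrt{|\omega|}$ and $\psi=\operatorname{sign}(\omega)\,\phi$ in $\mathbb R^{\{0,1\}^n}$. The model is a square-summable sequence $x=(x^1,x^2,\dots)$ of blocks in this space. We truncate it at the end.

Let $\alpha=\chi\mu/64$ if $\chi\ge8$, and $\alpha=0$ otherwise. Let $\Lambda=\alpha+54\mu$. Define

$$
\begin{aligned}
U_i(x)&=\frac\Lambda2\sum_{j\ge1}\sum_\xi\xi_i\,x^j(\xi)^2,\qquad i=1,\dots,n,\\
U_{n+1}(x)&=\frac\alpha2\sum_{j\ge2}\big(\langle\phi,x^j\rangle-\langle\psi,x^{j-1}\rangle\big)^2-\langle\phi,x^1\rangle .
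\end{aligned}
$$

Divide the orbit into consecutive arcs $I_1,\dots,I_{n+1}$, each of length at least $C/(2n+2)$. For $c\in I_i$, set
$$F_c=\frac C{|I_i|}U_i+\frac\mu2\|\cdot\|^2.$$

The Hessian $B$ of $U_{n+1}$ satisfies $0\preceq B\preceq4\alpha$. So each $F_c$ is $\mu$-strongly convex, and its smoothness constant is at most $221n\chi\mu\le L$. The Hessian of $F$ is $\Theta+B$, where $\Theta$ multiplies coordinate $\xi$ of every block by $\mu+\Lambda\sum_i\xi_i$.

*Step 2: Assumption 2 holds.* Put $v=x-y$, so that $g=\Theta v+Bv$. Disjoint arcs contribute nonnegative diagonal matrices that sum to at most $\Theta$. They also contribute nonnegative multiples of $B$ that sum to at most $B$. Hence

$$\Big(\sum_I\|g_I\|^2\Big)^{1/2}\le\|\Theta v\|+\|Bv\|\le\|g\|+2\|Bv\|.$$

If $\alpha=0$, this is already (8). If $\chi\ge8$ and $\beta<4$, then $\delta>\mu$ and $2\|Bv\|\le8\alpha\|v\|\le\delta\|v\|$, which gives (8). If $\chi\ge8$ and $\beta\ge4$, then $\|g\|\ge\mu\|v\|$ implies

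$$\|Bv\|^2\le4\alpha\langle v,Bv\rangle\le\frac\beta{16}(\mu+\delta)\|v\|\,\|g\|\le\frac\beta{16}\big(\|g\|+\delta\|v\|\big)^2 .$$

Together with $\|g\|\le\frac12\sqrt\beta\,\|g\|$, this again gives (8).

*Step 3: Each block takes $D$ cycles to cross.* For $t=(j-1)D+k$ with $0\le k<D$, let $W_t$ be the subspace of all $x$ such that:

- the blocks before $j$ are arbitrary;
- $x^j=\phi\,p$ for some polynomial $p$ of degree at most $k$;
- the blocks after $j$ vanish.

These subspaces increase with $t$. For $x\in W_t$, the Fact gives $\langle\psi,x^j\rangle=\sum_\xi\omega(\xi)p(\xi)=0$. So the link from block $j$ to block $j+1$ contributes nothing to the gradient, and $\nabla F_c$ maps $W_t$ into itself for $c\in I_{n+1}$.

For $c\in I_i$ with $i\le n$, the identity $\xi_i^2=\xi_i$ shows that $\nabla F_c$ maps $W_t+\xi_iW_t$ into itself. This subspace lies in $W_{t+1}$.

By induction, everything uploaded in the first $T$ deferred cycles, or the first $T$ synchronous rounds, lies in $W_T$. The same holds in relay mode with $n=1$, because all clusters of $I_1$ preserve the same subspace $W_t+\xi_1W_t$. In every case, the output $x$ after $T$ cycles lies in $W_T$.

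*Step 4: The minimizer is far from $W_T$.* Put
$$P=\langle\phi,\Theta^{-1}\phi\rangle=\langle\psi,\Theta^{-1}\psi\rangle,\qquad Q=\langle\psi,\Theta^{-1}\phi\rangle .$$
Separating the term $\xi=0$ gives

$$Q\ge\frac1{27\mu}-\frac1\Lambda\ge\frac1{54\mu},\qquad0\le P-Q\le\frac2\Lambda .$$

If $\alpha=0$, then $x^\star=(\Theta^{-1}\phi,0,\dots)$ and $\|x^\star\|\le1/\mu$. For $T<D$, the output has $\langle\psi,x^1\rangle=0$, so $\|x-x^\star\|\ge Q\ge\|x^\star\|/54$. An $\varepsilon$-solution therefore requires $T\ge D=\Omega(\sqrt{n\chi})$, since $\chi<8$.

If $\alpha>0$, define $\theta>0$ by $2\cosh\theta=(2P+1/\alpha)/Q$, and let $q=e^{-\theta}$. We claim that

$$(x^\star)^j=q^{j-1}\Theta^{-1}(\phi-q\psi).$$

Indeed, for $j\ge2$ this sequence satisfies

$$\alpha\big(\langle\psi,(x^\star)^{j-1}\rangle-\langle\phi,(x^\star)^j\rangle\big)=\alpha q^{j-1}\big(Q(q+q^{-1})-2P\big)=q^{j-1}.$$

So block $j$ of its gradient is $\Theta(x^\star)^j-q^{j-1}\phi+q^j\psi=0$ for every $j\ge1$.

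Moreover, $\theta^2\le2\cosh\theta-2\le270\mu/\alpha$, so $\theta\le132/\sqrt\chi$. The output vanishes beyond block $1+\lfloor T/D\rfloor$, and therefore

$$\|x-x^\star\|^2\ge\exp\Big(-\frac{264}{\sqrt\chi}\Big(1+\frac TD\Big)\Big)\|x^\star\|^2 .$$

For $\varepsilon$ below an absolute constant, this forces $T=\Omega(\sqrt{n\chi}\,\log(1/\varepsilon))$.

Finally, restrict the losses to finitely many blocks. Steps 1–3 are unchanged. By strong convexity, the restricted minimizers converge to $x^\star$ as the number of blocks grows. So, for the given $\varepsilon$, the error bounds hold in finite dimension up to a factor $2$. Substituting the two choices of $n$ proves (i) and (ii). ∎

## References

[1] A. Xu, Z. Zhang, Z. Liu, and S. Cui, "EMS-FL: Federated tuning of mixture-of-experts in satellite-terrestrial networks via expert-driven model splitting," arXiv:2602.19485, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

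[3] N. Shazeer et al., "Outrageously large neural networks: The sparsely-gated mixture-of-experts layer," in *Proc. ICLR*, 2017.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[5] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[6] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to distributed optimization under similarity," arXiv:2205.15136, 2022.

[7] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[8] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. Soc. Ind. Appl. Math.*, vol. 3, 1955.

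[9] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," arXiv:2209.02257, 2022.

[10] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," arXiv:2304.07504, 2023.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[12] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," arXiv:2405.01142, 2024.

[13] Y. Shen, K. Guo, X. Yang, Y. Liu, Y. Zhao, and W. Feng, "CoCoFL: Continual computing for federated learning over intermittent satellite-ground links," arXiv:2609.05997, 2026.

[14] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, and P. Bartlett, "Gradient diversity: A key ingredient for scalable distributed learning," in *Proc. AISTATS*, 2018.

[15] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," in *Proc. IEEE CDC*, 2012.

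[16] K. Bredies, E. Chenchene, and E. Naldi, "Graph and distributed extensions of the Douglas–Rachford method," *SIAM J. Optim.*, vol. 34, 2024.

[17] W. Pugh, "Skip lists: A probabilistic alternative to balanced trees," *Commun. ACM*, vol. 33, 1990.

[18] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Softw. Pract. Exper.*, vol. 24, 1994.

[19] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[20] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[21] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.
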